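\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\OP}{O_{\mathbf{P}}}

\begin{document}

\begin{center}
{\Large\bf A sharp threshold for root-$n$ estimation of the difference between the classical and weighted-Gini betas of independent light-tailed risks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent\textbf{Abstract.}
The weighted-Gini beta is an insurance analogue of the classical beta. For the proportional hazards weight $\nu(1-t)^{\nu-1}$, asymptotic normality of the estimated difference between the two betas is known only when $\nu>1/2$. We determine how far this boundary can be moved when the market is a sum of $d$ independent, separately observed risks whose densities lie within constant factors of $\exp(-c_i|x|^{\gamma})$, with $\gamma>1$. For every $\nu\in(0,1)$ we find the minimax rate up to a constant factor. When $\gamma=2$, the rate is $n^{-1/2}$ if and only if $\nu>\beta_*/(1+\beta_*)$, where $\beta_*$ is the largest classical beta in the reference Gaussian market. For equally large risks this reads $\nu>1/(d+1)$. An estimator without tuning parameters attains the rate, and it is asymptotically normal above the threshold. The boundary $1/2$ cannot be lowered if independence is dropped, nor for equally scaled independent risks with $\gamma\le1$.

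\section{Introduction}

Two quantities are used to measure how a risk $X$ moves with the market, or the company, $Y$ to which it belongs. They are the classical beta and the weighted-Gini beta of Furman and Zitikis (2017):
\[
\beta=\frac{\Cov[X,Y]}{\Var[Y]},\qquad
\beta_G=\frac{\Cov[X,w\circ F_Y(Y)]}{\Cov[Y,w\circ F_Y(Y)]}.
\]
Here $F_Y$ is the distribution function of $Y$ and $w$ is a weight function. Throughout this paper $w$ is the proportional hazards weight (Wang, 1995)
\[
w(t)=\nu(1-t)^{\nu-1},\qquad 0<\nu<1,
\]
so that a smaller $\nu$ expresses a stronger aversion to risk.

Gribkova and Zitikis (2017) introduced an estimator of $\Delta=\beta_G-\beta$ and established its asymptotic normality. Their conditions let $w$ grow like $(1-t)^{-b/2}$ with $b<1$, which means $\nu>1/2$. The same restriction appears for premiums (Jones and Zitikis, 2007) and for weighted allocations (Gribkova and Zitikis, 2019). It is the condition for $w$ to be square integrable.

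We ask how far the restriction can be relaxed. If nothing is known about the dependence between the risks that make up $Y$, then root-$n$ estimation is impossible for every $\nu<1/2$. If the risks are independent and light-tailed, then the boundary moves to a new place, which we locate exactly. The reason is that a large value of $Y$ is then produced by moderately large values of all its components. These can be observed on different occasions, even when the large value of $Y$ is never observed.

Recombining independent coordinates is an old device. It gives root-$n$ estimators of densities of sums (Frees, 1994; Schick and Wefelmeyer, 2004), variance reduction in simulation (Kuntz et al., 2022), and estimators of risk measures of collective risks (Lauer and Z\"ahle, 2015). Necir and Meraghni (2009) go outside the classical conditions for the proportional hazards premium by another route, extrapolating a Pareto-type tail. Phase transitions for sums of exponentials of Weibull-type variables were studied by Ben Arous et al.\ (2005), and our leading term is a sum of a similar kind. We know of no earlier result that finds the admissible range of $\nu$, or the minimax rate, under independence.

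Section~\ref{s2} describes the model, states three theorems, and works out the Gaussian case. Section~\ref{s3} contains the proofs, and Section~\ref{s4} is a summary. The letters $c$ and $C$ stand for positive constants that do not depend on $n$ or on the law within the class considered. We write $f\asymp g$ if $cg\le f\le Cg$, and we set $\br{x}=1+|x|$.

\section{Main results}\label{s2}

Fix $d\ge2$, $\gamma>0$, $M>1$, and positive numbers $s_1,\dots,s_d$ with sum $1$. Let $P_0$ be the product law with marginal densities
\[
p_i(x)\propto\exp\big(-s_i^{1-\gamma}|x|^\gamma\big),\qquad i=1,\dots,d.
\]
A common change of scale does not affect the betas. Hence for $\gamma>1$ this covers all densities proportional to $\exp(-c_i|x|^\gamma)$. We consider two classes of laws of $(X_1,\dots,X_d)$:
\begin{itemize}
\item $\mathcal P$ consists of the product laws whose marginal densities satisfy $M^{-1}\le f_i/p_i\le M$;
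\item $\mathcal D$ consists of all laws $P$ with $M^{-1}\le \mathrm dP/\mathrm dP_0\le M$.
\end{itemize}
No smoothness is assumed. We put $X=X_1$ and $Y=X_1+\dots+X_d$, and we observe independent copies $(X_{1k},\dots,X_{dk})$, $k=1,\dots,n$. When $d=2$, this is the same as observing $n$ copies of $(X,Y)$. For a class $\mathcal C$, let
\[
\mathcal R_n(\mathcal C,\varepsilon)=\inf_{\widehat\Delta}\,\sup_{P\in\mathcal C}\,P^n\big(|\widehat\Delta-\Delta(P)|\ge\varepsilon\big),
\]
where the infimum is over all estimators. We begin with two situations in which the boundary $1/2$ stays in place.

\begin{theorem}\label{t1}
Suppose that either {\rm(a)} $\gamma>1$ and $\mathcal C=\mathcal D$, or {\rm(b)} $\gamma\le1$, $s_1=\dots=s_d$ and $\mathcal C=\mathcal P$. Then there is $C$ such that, for all large $n$,
\[
\mathcal R_n\big(\mathcal C,\,n^{-\nu}(\log n)^{-C}\big)\ge1/4 .
\]
\end{theorem}

For the rest of this section let $\gamma>1$, $q=1/(\gamma-1)$ and $s_*=\max_is_i$. For $0\le b\le1$ and $0\le z<1$, define
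\[
G_b(z)=1-\big(1-b+b(1-z)^{-q}\big)^{-1/q}.
\]
The threshold $\nu_*$ and the exponent $\rho$ are given by $\nu_*=G_{s_*}(1/2)$ and $G_{s_*}(\rho)=\nu$, that is,
\[
\nu_*=1-\big(1+s_*(2^q-1)\big)^{-1/q},\qquad
\rho=1-\Big(1+\frac{(1-\nu)^{-q}-1}{s_*}\Big)^{-1/q}.
\]
With $a_0=(d-1)(1-\gamma/2)$ and $a=1+(1-\nu)(\gamma-1)+\nu a_0$, put
\[
\varepsilon_n=\begin{cases}
n^{-1/2}&\text{if }\nu>\nu_*,\\[1mm]
n^{-1/2}\Big(\int_1^{(\log n)^{1/\gamma}}x^{2a}\dd x\Big)^{1/2}&\text{if }\nu=\nu_*,\\[2mm]
n^{-\rho}(\log n)^{\{a-(1-\rho)(\gamma-1)\}/\gamma}&\text{if }\nu<\nu_*.
\end{cases}
\]

\begin{theorem}\label{t2}
Let $\gamma>1$. There is $c>0$ such that $\mathcal R_n(\mathcal P,c\,\varepsilon_n)\ge1/4$ for all large $n$.
\end{theorem}

To attain this bound we use the estimator of Gribkova and Zitikis (2017), but on a larger data set. Let $\widehat P_i$ be the empirical law of $X_{i1},\dots,X_{in}$, and let $\widehat P=\widehat P_1\otimes\dots\otimes\widehat P_d$. This law has $N=n^d$ atoms, at which the values of $Y$ are almost surely distinct. Let $K$ be the rank of $Y$ among these $N$ values. With covariances taken under $\widehat P$, define
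\[
\widetilde\Delta_n=\frac{\widehat{\Cov}[X_1,w(K/(N+1))]}{\widehat{\Cov}[Y,w(K/(N+1))]}-\frac{\widehat{\Cov}[X_1,Y]}{\widehat{\Cov}[Y,Y]} .
\]
The estimator does not involve $\gamma$, $M$ or the $s_i$.

To describe its behaviour, write $S=1-F_Y$, $T=S(Y)$ and $u(t)=\nu t^{\nu-1}$. Thus $T$ is uniform and $w\circ F_Y(Y)=u(T)$. For a linear form $V$ in $X_1,\dots,X_d$, let
\[
A(V)=\E[Vu(T)],\quad g_V(t)=\E[V\mid T=t],\quad
\phi_V=Vu(T)+\int_T^1g_V(t)u'(t)\dd t .
\]
Put $B=A(Y)-\E[Y]$ and $D=\Var[Y]$. Taking $V=X_1-\beta_GY$, let $\psi_i(X_i)$ be the centred version of
\[
\frac1B\,\E[\phi_V-V\mid X_i]-\frac{\ind\{i=1\}-\beta}{D}\,(X_i-\E[X_i])^2 .
\]

\begin{theorem}\label{t3}
Let $\gamma>1$. Uniformly in $P\in\mathcal P$,
\[
\widetilde\Delta_n-\Delta=\frac1n\sum_{k=1}^n\sum_{i=1}^d\psi_i(X_{ik})+o_{\mathbf P}(\varepsilon_n)=\OP(\varepsilon_n).
\]
If $\nu>\nu_*$, then $\Upsilon^2=\sum_i\E[\psi_i(X_i)^2]$ is finite and, for each $P\in\mathcal P$,
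\[
n^{1/2}(\widetilde\Delta_n-\Delta)\stackrel{law}{\to}\mathcal N(0,\Upsilon^2).
\]
\end{theorem}

Hence $\varepsilon_n$ is the minimax rate over $\mathcal P$. We always have $\nu_*<1/2$ and $\rho>\nu$, so independence improves on the exponent in Theorem~\ref{t1} for every $\nu<1/2$. For fixed $s_*$, the threshold tends to $1/2$ as $\gamma\downarrow1$, in agreement with case (b) of that theorem. When $\nu>\nu_*$ and $\Upsilon^2>0$, confidence intervals for $\Delta$ can be obtained by splitting the sample into a fixed number of batches and applying Student's method to the batch estimates.

As an illustration, take $\gamma=2$. Then $P_0$ is Gaussian and $s_i$ is the classical beta of the $i$th risk under $P_0$. Writing $\beta_*=s_*$, we have
\[
\nu_*=\frac{\beta_*}{1+\beta_*},\qquad \rho=\frac{\nu}{\nu+\beta_*(1-\nu)} .
\]
The rate is $n^{-1/2}(\log n)^{(5-2\nu)/4}$ at the threshold and $n^{-\rho}(\log n)^{(1-\nu+\rho)/2}$ below it. Thus the classical betas decide which weighted-Gini betas can be estimated at the root-$n$ rate. The condition $\nu>\nu_*$ says that $w\in L_{1+\beta_*}$. This is the exponent in Nelson's (1973) hypercontractive inequality for conditioning on $X_i$, and it takes the place of $w\in L_2$.

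The variance at this $P_0$ is explicit. Rescale so that $D=1$, and put $\chi=(u(T)-1)/B-Y$. Let $h_m=\E[\chi H_m(Y)]^2/m!$, where the $H_m$ are the Hermite polynomials, and note that $h_0=h_1=0$. Here $V=X_1-s_1Y$ is independent of $Y$ and $\psi_i=\E[V\chi\mid X_i]$. Gaussian integration by parts gives
\[
\E[VH_{m+1}(X_i/\sqrt{s_i})\mid Y]=(\ind\{i=1\}-s_1)(m+1)s_i^{(m+1)/2}H_m(Y).
\]
For $d$ equally large risks and $\nu>1/(d+1)$, Parseval's identity therefore yields
\[
\Upsilon^2=\frac{d-1}{d^2}\sum_{m\ge2}(m+1)d^{-m}h_m .
\]
The asymptotic variance of Gribkova and Zitikis (2017) is $(d-1)d^{-2}\sum_{m\ge2}h_m$. It is infinite for $\nu\le1/2$, and for $\nu>1/2$ it is at least $d^2/3$ times $\Upsilon^2$.

\section{Proofs}\label{s3}

The analytic estimates that we need are collected in Section~\ref{aux}. They do not depend on the other subsections and can be read first.

For $I\subseteq[d]=\{1,\dots,d\}$, let $s_I=\sum_{i\in I}s_i$ and $X_I=(X_i)_{i\in I}$. Put $W=1+\sum_i|X_i|$. For $I\ne[d]$, let $k_I(t)$ be the Lebesgue density of the measure $\E[W\ind\{T\in\mathrm dt\}\mid X_I]$, and define $k_I^V(t)$ in the same way with $V$ in place of $W$. All our linear forms have bounded coefficients, so $|k_I^V|\le Ck_I$. The letter $\eta$ denotes an arbitrarily small positive number, on which constants may depend.

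Since $B=\int(S^\nu-S)\dd y$, we have $B\asymp1$ on our classes. For any number $b$,
\begin{equation}\label{ratio}
\beta_G-b=\frac{A(V)-\E[V]}{B}\qquad\text{with }V=X_1-bY .
\end{equation}

Let $\Lambda(x)=\min(|x|,x^2)$, so that $\Lambda(x)\le|x|^r$ for $1\le r\le2$. If $-1/2\le\delta\le1$ and $R=u(t+t\delta)-u(t)$, then Taylor's formula gives, for every real $\lambda$,
\begin{equation}\label{taylor}
|R-u'(t)t\delta|\le Ct^{\nu-1}\Lambda(\delta),\qquad
|R\lambda|\le Ct^{\nu-1}\big(\Lambda(\delta)+\Lambda(\lambda)\big).
\end{equation}

Both lower bounds use Le Cam's two-point method (e.g., Tsybakov, 2009). Let $\mathrm dP_1=(1+h)\dd P_0$, where
\begin{equation}\label{h}
\E_0[h]=0,\qquad \E_0[h^2]\le\frac1{4n},\qquad |h|\le\min\{1/2,\,1-1/M\}.
\end{equation}
Then $\chi^2(P_1^n,P_0^n)\le e^{1/4}-1$, so the total variation distance is at most $1/2$. Consequently,
\begin{equation}\label{lecam}
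\mathcal R_n\big(\{P_0,P_1\},\,|\Delta(P_1)-\Delta(P_0)|/2\big)\ge1/4 .
\end{equation}
The law $P_1$ is in $\mathcal D$, and it is in $\mathcal P$ if $h$ depends on only one coordinate. In the next two subsections, $S$, $T$, $g_V$, $\phi_V$ and $\psi_i$ refer to $P_0$. With $H(t)=P_1(T\le t)$, we have $|H(t)/t-1|\le1/2$, and the value of $A(V)$ under $P_1$ is
\begin{equation}\label{A1}
A_1(V)=\E_0[(1+h)Vu(H(T))].
\end{equation}
The constant $\theta>0$ below is always small enough for \eqref{h} to hold.

\subsection{Proof of Theorem \ref{t1}}

\emph{Case} (a). In the notation of Lemma~\ref{laplace}, the conditional density of $X_1$ given $Y=y$ is at most $Ce_{s_1,0}(x)e_{1-s_1,\alpha}(y-x)/e_{1,a_0}(y)$ for some $\alpha$. This does not exceed $C\br y^C$. For $|x|\le|y|$, use the convexity bound
\[
s_1^{1-\gamma}|x|^\gamma+(1-s_1)^{1-\gamma}|y-x|^\gamma\ge|y|^\gamma,
\]
and for $|x|>|y|$, use $s_1^{1-\gamma}\ge1$. Hence the conditional median $\mu(Y)$ satisfies $\E_0[|X_1-\mu(Y)|\mid Y]\ge c\br Y^{-C}$. Take
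\[
h=\theta\,\mathrm{sign}(X_1-\mu(Y))\,\ind\{1/(2n)<T\le1/n\}.
\]
Since $\E_0[h\mid Y]=0$, the law of $Y$ is unchanged, and so
\[
\Delta(P_1)-\Delta(P_0)=\E_0\Big[h\,(X_1-\mu(Y))\Big(\frac{u(T)-1}{B}-\frac{Y}{D}\Big)\Big].
\]
Where $h\neq0$, we have $|Y|\le C\log n$, and the last factor is at least $cn^{1-\nu}$. The difference is thus at least $cn^{-\nu}(\log n)^{-C}$, and \eqref{lecam} applies.

\emph{Case} (b). Rescale so that $p_i(x)\propto e^{-|x|^\gamma}$. For $y\ge0$ we have $S(y)\asymp\br y^{\alpha}e^{-y^\gamma}$. If $\gamma=1$, this holds with $\alpha=d-1$ by direct convolution. If $\gamma<1$, it holds with $\alpha=1-\gamma$ because the Weibull-type tail is subexponential, so that $S(y)\sim d\,P_0(X_1>y)$ (Foss et al., 2013). By subadditivity of $|\cdot|^\gamma$,
\[
u(S(x+z))\le C\br z^Ce^{(1-\nu)|z|^\gamma}u(S(x)),\qquad x\ge0,\ z\in\mathbb R.
\]
With $Z=Y-X_1$, it follows that $\E_0[|Z|u(S(x+Z))]\le Cu(S(x))$. Also, $\E_0[u(S(x+Z))]\ge u(S(x))/2$ because $Z$ is symmetric.

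Let $P_0(X_1>x_n)=1/n$ and $h=\theta(\ind\{X_1>x_n\}-1/n)$. Put $V=X_1-Y/d=(1-1/d)X_1-Z/d$. By exchangeability, $\E_0[V\mid T]=0$ and $\Delta(P_0)=0$. Since $u(H(T))\asymp u(T)$, equation \eqref{A1} gives, for large $n$,
\begin{align*}
A_1(V)&=\theta\,\E_0[Vu(H(T));X_1>x_n]\\
&\ge\theta\,\E_0[(cX_1-C)u(S(X_1));X_1>x_n]\ge n^{-\nu}(\log n)^{-C}.
\end{align*}
Both $\E_1[V]$ and $\beta(P_1)-1/d$ are $O(n^{-1}(\log n)^C)$. Now apply \eqref{ratio} and \eqref{lecam}. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

Choose $i$ with $s_i=s_*$. With $x_{n,i}$ as in Lemma~\ref{influence}, let
\[
\bar\psi=\psi_i(X_i)\ind\{|X_i|\le x_{n,i}\}.
\]
That lemma gives $\|\bar\psi\|_2\asymp n^{1/2}\varepsilon_n$ and $\|\bar\psi\|_\infty\le Cn\varepsilon_n$. Therefore
\[
h=\theta\,\frac{\bar\psi-\E_0[\bar\psi]}{n^{1/2}\|\bar\psi\|_2}
\]
satisfies \eqref{h}, and $P_1\in\mathcal P$. Because $\psi_i$ is centred,
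\begin{equation}\label{gain}
\E_0[h\psi_i]=\theta n^{-1/2}\|\bar\psi\|_2\asymp\varepsilon_n .
\end{equation}

It remains to control the nonlinear part of $\Delta(P_1)-\Delta(P_0)$. Put
\[
\delta(t)=H(t)/t-1=t^{-1}\E_0[h\ind\{T\le t\}],\qquad \lambda(t)=\E_0[h\,k^V_{\{i\}}(t)].
\]
By \eqref{A1}, $A_1(V)=\int_0^1u(t+t\delta)(g_V+\lambda)\dd t$. Hence \eqref{taylor} gives
\[
\big|A_1(V)-A(V)-\E_0[h\phi_V]\big|\le C\int_0^1t^{\nu-1}(1+|g_V|)\big(\Lambda(\delta)+\Lambda(\lambda)\big)\dd t .
\]
Let $r=r_{\{i\}}\le2$ be as in Lemma~\ref{exponents}, and let $r'\ge2$ be its conjugate exponent. By \eqref{h}, $\|h\|_{r'}\le n^{-1/r'}$. H\"older's inequality and Lemma~\ref{kernel} then show that $\delta$ and $\lambda$ satisfy \eqref{xi} with $I=\{i\}$. By Lemma~\ref{exponents},
\begin{equation}\label{detexp}
A_1(V)-A(V)=\E_0[h\phi_V]+O(n^{-\rho'})=\E_0[h\phi_V]+o(\varepsilon_n).
\end{equation}

Take $V=Y$ in \eqref{detexp}. Since $h$ is bounded and tends to $0$ in probability, and $\phi_Y$ is integrable, we get $B(P_1)\to B(P_0)$. The first two moments of $X_i$ change by $O(n^{-1/2})$, so
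\[
\beta(P_1)-\beta(P_0)=D^{-1}(\ind\{i=1\}-\beta)\,\E_0[hX_i^2]+O(n^{-1}).
\]
Finally, take $V=X_1-\beta_G(P_0)Y$ in \eqref{ratio} and \eqref{detexp}. Altogether,
\[
\Delta(P_1)-\Delta(P_0)=\E_0[h\psi_i]+o(\varepsilon_n).
\]
The theorem follows from \eqref{gain} and \eqref{lecam}. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

We proceed in three steps. All bounds are uniform in $P=P_1\otimes\dots\otimes P_d\in\mathcal P$, where $P_i$ now denotes the $i$th marginal, and $Qf$ denotes the integral of $f$ with respect to a measure $Q$. We call a random variable \emph{negligible} if it is $\OP(n^{-\rho_1})$ for some $\rho_1>\rho$. Such a variable is $o_{\mathbf P}(\varepsilon_n)$.

\subsubsection{Relative accuracy of the recombined tail}

In the manner of Hoeffding (1948), write
\[
\widehat P-P=\sum_{I\ne\emptyset}Q_I,\qquad Q_I=\bigotimes_{i\in I}(\widehat P_i-P_i)\otimes\bigotimes_{i\notin I}P_i .
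\]
For independent centred $\xi_k$ and $1\le r\le2$, von Bahr and Esseen (1965) proved that $\E|\sum\xi_k|^r\le2\sum\E|\xi_k|^r$. Applying this to one coordinate at a time, conditionally on the other samples, we obtain
\begin{equation}\label{vbe}
\|Q_If\|_r\le Cn^{-|I|(1-1/r)}\,\|\E[f\mid X_I]\|_r .
\end{equation}
Let $\widehat H(t)=\widehat P(T\le t)$ and $\delta(t)=\widehat H(t)/t-1$. Then $\delta=\sum_{I\neq\emptyset}\delta_I$, where $\delta_I(t)=t^{-1}Q_I\ind\{T\le t\}$. For $\emptyset\ne I\ne[d]$, put $\lambda_I(t)=Q_Ik_I^V(t)$. With $z=1-1/r$, bound \eqref{vbe} and Lemma~\ref{kernel} give
\begin{equation}\label{dl}
\begin{split}
\|\delta_I(t)\|_r&\le Cn^{-|I|z}\,t^{-G_{s_I}(z)-\eta},\\
\|\lambda_I(t)\|_r&\le Cn^{-|I|z}\,(t(1-t))^{-G_{s_I}(z)-\eta}.
\end{split}
\end{equation}

By Lemma~\ref{exponents}, we can choose $\ell$ with $\rho/\nu<\ell<1/s_*$. Put $\tau=n^{-\ell}$. Since $G_{s_I}'(0)=s_I\le|I|s_*$, we have $\ell G_{s_I}(z)<|I|z$ for small $z>0$. Thus \eqref{dl} gives $\E|\delta(t)|\le Cn^{-c}$ for all $t\in[\tau/2,1]$. With probability tending to $1$, we therefore have $|\delta|\le1/4$ at all the $O(\log n)$ points $(4/5)^j$ of this interval. As $\widehat H$ is monotone, the event
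\[
\mathcal E=\{-1/2\le\delta(t)\le1\text{ for all }\tau\le t\le1\}
\]
has probability tending to $1$.

\subsubsection{Linearization of the weighted sums}

Let $\widehat A(V)=\widehat P[Vu(\widehat H(T))]$. We claim that
\begin{equation}\label{lin}
\widehat A(V)-A(V)-\sum_{i=1}^dQ_{\{i\}}\phi_V\quad\text{is negligible.}
\end{equation}
With $R(t)=u(\widehat H(t))-u(t)$, we have
\begin{equation}\label{dec}
\begin{split}
\widehat A(V)=\widehat P[Vu(T)]&+\widehat P[VR(T);T\le\tau]+\int_\tau^1g_VR\dd t\\
&+\sum_{I\ne\emptyset}Q_I[VR(T);T>\tau].
\end{split}
\end{equation}

\emph{The extreme tail.} At the atoms of $\widehat P$, the variable $\widehat H(T)$ runs through $1/N,2/N,\dots,1$, and the maximum of $|V|$ is $\OP(\log n)$. Since $u$ decreases and $\E[\widehat H(\tau)]=\tau$,
\[
\widehat P[|V|u(\widehat H(T));T\le\tau]\le\OP(\log n)\,\widehat H(\tau)^\nu=\OP(\tau^\nu\log n).
\]
By Lemma~\ref{kernel}, both $\widehat P[|V|u(T);T\le\tau]$ and $\int_0^\tau|g_Vu'|\,|\widehat H-t|\dd t$ have expectation at most $C\tau^{\nu-\eta}$. All three quantities are negligible because $\ell\nu>\rho$.

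\emph{The quadratic terms.} For $\emptyset\ne I\ne[d]$, the term with index $I$ in \eqref{dec} equals $\int_\tau^1R\lambda_I\dd t$. We have $\Lambda(\delta)\le C\sum_I\Lambda(\delta_I)$. On $\mathcal E$, the bounds \eqref{taylor} therefore give
\begin{multline*}
\Big|\int_\tau^1g_V\big(R-u'\cdot(\widehat H-t)\big)\dd t\Big|+\sum_{\emptyset\ne I\ne[d]}\Big|\int_\tau^1R\lambda_I\dd t\Big|\\
\le C\int_0^1t^{\nu-1}(1+|g_V|)\Big(\sum_{I\neq\emptyset}\Lambda(\delta_I)+\sum_{\emptyset\neq I\neq[d]}\Lambda(\lambda_I)\Big)\dd t .
\end{multline*}
By \eqref{dl} and Lemma~\ref{exponents}, the right-hand side has expectation $O(n^{-\rho'})$.

\emph{The term $I=[d]$.} This term has no density in $t$ and needs a separate argument. Put $J(t)=Q_{[d]}[V;T\le t]$. The symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1), applied to each of the $d$ samples in turn, gives
\[
\E\sup_{v\le t}|J(v)|\le\frac{2^d}{N}\,\E\sup_{v\le t}\Big|\sum_{\mathbf k}\epsilon_{1k_1}\cdots\epsilon_{dk_d}V_{\mathbf k}\ind\{T_{\mathbf k}\le v\}\Big| .
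\]
Here $\mathbf k=(k_1,\dots,k_d)$ runs over the atoms, and the $\epsilon_{ik}$ are independent random signs. Given the data, the summands are orthogonal, and the supremum is a maximum of their partial sums in the order of $T_{\mathbf k}$. For orthogonal $\xi_1,\dots,\xi_N$, the Rademacher--Menshov inequality (Doob, 1953, Chapter IV) states that $\E\max_m(\xi_1+\dots+\xi_m)^2\le C(\log N)^2\sum\E\xi_k^2$. Hence
\[
\E\sup_{v\le t}|J(v)|\le C(\log n)\,n^{-d/2}\,\E[V^2;T\le t]^{1/2}\le C(\log n)\,n^{-d/2}t^{1/2-\eta}.
\]
Split $(\tau,1]$ into $O(\log n)$ intervals $(t,t']$ with $t'\le2t$. On $\mathcal E$, the functions $u\circ\widehat H$ and $u$ are nonnegative, nonincreasing and at most $Ct^{\nu-1}$ on such an interval. Writing each of them as an integral of indicators of its level sets, we get $|\int_{(t,t']}R\dd J|\le Ct^{\nu-1}\sup_{v\le t'}|J(v)|$. The term $I=[d]$ is therefore
\[
\OP\big((\log n)^2\,n^{-d/2}\,\tau^{-\eta}\max\{1,\tau^{\nu-1/2}\}\big).
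\]
It is negligible because $d/2\ge1>\rho$ and, since $\ell<1/s_*\le d$, also $d/2+\ell(\nu-1/2)\ge\ell\nu>\rho$.

\emph{The linear terms.} We have shown that, up to a negligible error, $\widehat A(V)-A(V)$ equals
\[
(\widehat P-P)[Vu(T)]+\int_0^1g_Vu'\cdot(\widehat H-t)\dd t=(\widehat P-P)\phi_V=\sum_{I\ne\emptyset}Q_I\phi_V .
\]
Let $|I|\ge2$, and choose $r\le2$ with $1-1/r=\rho'/|I|$. Since $u(T)=\nu+\int_T^1|u'|\dd t$, Minkowski's inequality and Lemma~\ref{kernel} give
\[
\|\E[\phi_V\mid X_I]\|_r\le C+C\int_0^1t^{\nu-1-G_{s_I}(\rho'/|I|)-\eta}(1-t)^{-\eta}\dd t .
\]
This is finite by Lemma~\ref{exponents}. Hence $\|Q_I\phi_V\|_r\le Cn^{-\rho'}$ by \eqref{vbe}, which proves \eqref{lin}.

\subsubsection{From the weighted sums to the betas}

Let $|f|\le Cm_i$, with $m_i$ as in Lemma~\ref{influence}. Split $f$ at $x_{n,i}$, and bound the lower part in $L_2$ and the upper part in $L_1$. Part (c) of the lemma gives
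\begin{equation}\label{order}
(\widehat P_i-P_i)f=\OP(\varepsilon_n).
\end{equation}
By part (a), this applies to $\psi_i$ and to $\E[\phi_V-V\mid X_i=\cdot\,]$.

The weight $w(K/(N+1))$ equals $(1+1/N)^{1-\nu}u(\widehat H(T))$, and the constant factor cancels in $\widetilde\Delta_n$. The average $\widehat z=N^{-1}\sum_{k\le N}u(k/N)$ satisfies $|\widehat z-1|\le N^{-\nu}$, which is negligible since $d\nu\ge\nu/s_*>\rho$. Let $V=X_1-\beta_GY$, so that $A(V)=\E[V]$. By \eqref{lin} and \eqref{order}, the first ratio in $\widetilde\Delta_n$, minus $\beta_G$, equals
\[
\frac{\widehat A(V)-\widehat z\,\widehat PV}{\widehat A(Y)-\widehat z\,\widehat PY}
=\frac1B\sum_iQ_{\{i\}}(\phi_V-V)+o_{\mathbf P}(\varepsilon_n).
\]
The second ratio is the sample variance of $X_1$ divided by the sum of the $d$ sample variances. It therefore equals
\[
\beta+\frac1D\sum_i(\ind\{i=1\}-\beta)(\widehat P_i-P_i)(X_i-\E[X_i])^2+\OP(n^{-1}).
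\]
Subtraction gives the expansion in the theorem, and \eqref{order} gives its order. If $\nu>\nu_*$, then every $\kappa_i$ in Lemma~\ref{influence} is less than $1/2$. Hence $\psi_i(X_i)$ has finite variance, and the central limit theorem completes the proof. \hfill$\Box$

\subsection{Four auxiliary lemmas}\label{aux}

In this subsection $\gamma>1$ and
\[
e_{s,\alpha}(x)=\br x^\alpha\exp(-s^{1-\gamma}|x|^\gamma).
\]
The first lemma is an instance of Laplace's method. For much more general versions of part (a), see Balkema et al.\ (1993).

\begin{lemma}\label{laplace}
Let $s,s'>0$ and $\alpha,\alpha'\in\mathbb R$.

{\rm(a)} For all $x$,
\[
\int e_{s,\alpha}(y)e_{s',\alpha'}(x-y)\dd y\asymp e_{s+s',\,\alpha+\alpha'+1-\gamma/2}(x).
\]

{\rm(b)} If $s>s'$, then for $x\ge0$,
\[
\int_0^\infty\frac{e_{s',\alpha'}(y-x)}{e_{s,\alpha}(y)}\dd y\asymp\br x^{\alpha'-\alpha+1-\gamma/2}\exp\big((s-s')^{1-\gamma}x^\gamma\big).
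\]
Under any probability density comparable to the normalized integrand, $y/x$ converges in $L_1$ as $x\to\infty$. The limit is $s/(s+s')$ in {\rm(a)} and $s/(s-s')$ in {\rm(b)}.
\end{lemma}

\begin{proof}
By continuity, and by symmetry in (a), it suffices to consider $x\to\infty$. Substitute $y=xv$. The exponent becomes $x^\gamma\varphi(v)$, where
\[
\varphi(v)=\mp s^{1-\gamma}|v|^\gamma-s'^{\,1-\gamma}|v-1|^\gamma .
\]
The function $\varphi$ has a unique maximum at $v_0=s/(s\pm s')$, with value $\mp(s\pm s')^{1-\gamma}$. Moreover, $v_0\notin\{0,1\}$, $\varphi''(v_0)<0$, and $\varphi(v)\le-c|v|^\gamma$ for large $|v|$. A small neighbourhood of $v_0$ thus contributes an amount of order $x^{1-\gamma/2}$ times the integrand at $xv_0$. The rest is exponentially smaller, even after multiplication by $\br v$.
\end{proof}

\begin{lemma}\label{kernel}
Let $1\le r\le2$, $z=1-1/r$ and $\eta>0$. Uniformly in $P\in\mathcal P$,
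\begin{equation}\label{tails}
f_Y\asymp e_{1,a_0},\qquad S(1-S)\asymp e_{1,a_0+1-\gamma},\qquad \E[W\mid Y=y]\le C\br y,
\end{equation}
and, for $0<t<1$,
\begin{align}
\|k_I(t)\|_r&\le C(t(1-t))^{-G_{s_I}(z)-\eta}&&(I\ne[d]),\label{k1}\\
\|\E[W\ind\{T\le t\}\mid X_I]\|_r&\le Ct^{1-G_{s_I}(z)-\eta}&&(\text{all }I).\label{k2}
\end{align}
In particular, $|g_V(t)|\le C(t(1-t))^{-\eta}$.
\end{lemma}

\begin{proof}
Repeated use of Lemma~\ref{laplace}(a) gives the first statement in \eqref{tails}, and integration gives the second. For the third, replace one factor $e_{s_i,0}$ by $e_{s_i,1}$. This also proves \eqref{k1} for $I=\emptyset$.

Let $\emptyset\ne I\ne[d]$ and $S(y)=t$. Since $W\le\prod_i\br{X_i}$, there is $\alpha$ such that
\[
k_I(t)\le\frac{C}{f_Y(y)}\prod_{i\in I}\br{X_i}\;e_{1-s_I,\alpha}\Big(y-\sum_{i\in I}X_i\Big).
\]
Note that $e_{s,\alpha}^r=e_{sr^{-q},\alpha r}$. Applying Lemma~\ref{laplace}(a) again, we get
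\[
\E[k_I(t)^r]\le C\br y^C\exp\Big(|y|^\gamma\big\{r-(s_I+(1-s_I)r^{-q})^{-1/q}\big\}\Big).
\]
The expression in braces equals $rG_{s_I}(z)$, so \eqref{k1} follows from \eqref{tails}. Integrating \eqref{k1} gives \eqref{k2} for $I\ne[d]$, because $G_{s_I}(z)\le z\le1/2$. For $I=[d]$, use $G_1(z)=z$, H\"older's inequality, and the fact that all moments of $W$ are bounded.
\end{proof}

The next lemma is the reason why the nonlinear terms are smaller than the linear ones for every $\nu$.

\begin{lemma}\label{exponents}
We have $G_b'(0)=b$ and $\nu<\rho<\nu/s_*$. There is $\rho'\in(\rho,1)$ such that, with $r_I=1+\rho'/|I|$ and $z_I=1-1/r_I$,
\begin{equation}\label{strict}
r_IG_{s_I}(z_I)<\nu\quad(|I|\ge1),\qquad G_{s_I}(\rho'/|I|)<\nu\quad(|I|\ge2).
\end{equation}
Suppose that $I\neq\emptyset$ and that a possibly random function $\xi$ satisfies, for every $\eta>0$,
\begin{equation}\label{xi}
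\|\xi(t)\|_{r_I}\le Cn^{-|I|z_I}(t(1-t))^{-G_{s_I}(z_I)-\eta}.
\end{equation}
Then $\E\int_0^1t^{\nu-1}(1+|g_V|)\Lambda(\xi)\dd t\le Cn^{-\rho'}$.
\end{lemma}

\begin{proof}
We have $G_b(0)=0$ and
\[
G_b'(z)=b\,\{b+(1-b)(1-z)^q\}^{-1-1/q}.
\]
Thus $G_b$ is convex, and for $0<b<1$ it is strictly convex with $G_b(1-)=1$. In that case $bz<G_b(z)<z$ for $0<z<1$, which gives the bounds on $\rho$.

Let $k=|I|$. The value $G_b(z)$ is a strictly increasing function of $b\,\omega(z)$, where $\omega(z)=(1-z)^{-q}-1$ is strictly convex and vanishes at $0$. Since $s_I\le ks_*$ and $k\,\omega(\rho/k)\le\omega(\rho)$,
\[
G_{s_I}(\rho/k)\le G_{s_*}(\rho)=\nu,
\]
with strict inequality if $k\ge2$. For $r=1+\rho/k$, convexity gives
\[
rG_{s_I}(1-1/r)=rG_{s_I}\big(\rho/(kr)\big)\le G_{s_I}(\rho/k),
\]
with strict inequality if $k=1$, because then $s_I<1$. Hence \eqref{strict} holds with $\rho$ in place of $\rho'$. By continuity, it also holds for a slightly larger $\rho'$.

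For the last claim, use $\Lambda(\xi)\le|\xi|^{r_I}$ and $r_I|I|z_I=\rho'$. The resulting integral converges at both endpoints by \eqref{strict}.
\end{proof}

\begin{lemma}\label{influence}
Let $\sigma=(1-\nu)^{-q}$ and $\kappa_i=(1+(\sigma-1)/s_i)^{-1/q}$, so that $\max_i\kappa_i=1-\rho$. Define $x_{n,i}$ by $\int_{x_{n,i}}^\infty p_i=1/n$, and put
\[
m_i(x)=\br x^2+\ind\{x\ge0\}\br x^a\exp(\kappa_is_i^{1-\gamma}x^\gamma).
\]
{\rm(a)} Uniformly in $P\in\mathcal P$, $\E[|\phi_V|\mid X_i=x]\le Cm_i(x)$ and $|\psi_i|\le Cm_i$.

\noindent{\rm(b)} Under $P_0$, $|\psi_i(x)|\ge c\,m_i(x)$ for all large $x$.

\noindent{\rm(c)} We have
\[
\frac1n\int_{-\infty}^{x_{n,i}}m_i^2p_i\le C\varepsilon_n^2,\qquad
\int_{x_{n,i}}^\infty m_ip_i\asymp\frac{m_i(x_{n,i})}{n}\le C\varepsilon_n .
\]
When $s_i=s_*$, the first bound holds with $\asymp$.
\end{lemma}

\begin{proof}
(a) Write $U(y)=u(S(y))$, an increasing function bounded below by $\nu$. Then
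\begin{equation}\label{phi}
\phi_V=VU(Y)-\int_{-\infty}^Y\E[V\mid Y=y]\dd U(y),
\end{equation}
so $|\phi_V|\le CWU(Y)$ by \eqref{tails}. For $y\ge0$, we have $U(y)\asymp1/e_{\sigma,(1-\nu)(a_0+1-\gamma)}(y)$. The density of $Z=Y-X_i$ is comparable to $e_{1-s_i,\,a_0-1+\gamma/2}$. Since $(\sigma-1+s_i)^{1-\gamma}=\kappa_is_i^{1-\gamma}$, Lemma~\ref{laplace}(b) gives
\begin{equation}\label{EU}
\E[U(x+Z)]\asymp\br x^{a-1}\exp(\kappa_is_i^{1-\gamma}x^\gamma),\qquad x\ge0.
\end{equation}
As in \eqref{tails}, $\E[W\mid X_i,Z]\le C(\br{X_i}+\br Z)$, and inserting this factor multiplies \eqref{EU} by at most $C\br x$. For $x<0$, use $U(x+Z)\le U(Z)$. This proves (a).

(b) By Lemma~\ref{laplace}(a), $\E_0[X_1\mid Y=y]=(s_1+o(1))y$ as $y\to\infty$. Also, $U((1-\eta)y)/U(y)\to0$ for each $\eta>0$. Hence \eqref{phi}, with $V=X_1-\beta_GY$, becomes
\[
\phi_V=\big(X_1-s_1Y+o(Y)\big)U(Y)\qquad\text{as }Y\to\infty .
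\]
Now reweight the conditional law given $X_i=x$ by $U(Y)$, and put $\zeta=x/(\sigma-1+s_i)$. By Lemma~\ref{laplace}(b), $Y/\zeta\to\sigma$ and $Z/\zeta\to1-s_i$ in $L_1$ as $x\to\infty$. If $i\ne1$, then $\E_0[X_1\mid Z=z]\sim s_1z/(1-s_i)$, so the reweighted mean of $X_1/\zeta$ tends to $s_1$. If $i=1$, then $X_1/\zeta=\sigma-1+s_1$. In both cases
\[
\E_0[\phi_V\mid X_i=x]\sim(\sigma-1)(\ind\{i=1\}-s_1)\,\zeta\,\E_0[U(x+Z)],
\]
and the coefficient is not zero. The remaining terms of $\psi_i$ are $O(x^2)$, so (b) follows from \eqref{EU}.

(c) At $x=x_{n,i}$ we have $x\asymp(\log n)^{1/\gamma}$ and $\exp(s_i^{1-\gamma}x^\gamma)\asymp nx^{1-\gamma}$. Therefore
\[
m_i(x_{n,i})\asymp n^{\kappa_i}(\log n)^{\{a-\kappa_i(\gamma-1)\}/\gamma}.
\]
Since $\kappa_i<1$, the integral $\int_{x_{n,i}}^\infty m_ip_i$ is of order $m_i(x_{n,i})/n$. The integral $\int_{-\infty}^{x_{n,i}}m_i^2p_i$ is of order $1$ if $\kappa_i<1/2$, of order $\int_1^{x_{n,i}}x^{2a}\dd x$ if $\kappa_i=1/2$, and of order $m_i(x_{n,i})^2/n$ if $\kappa_i>1/2$. Finally, $\kappa_i$ is strictly increasing in $s_i$, and $1-\rho<1/2$ exactly when $\nu>\nu_*$. Comparison with the definition of $\varepsilon_n$ proves (c).
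\end{proof}

\section{Summary}\label{s4}

For the proportional hazards weight, the boundary $\nu=1/2$ in the theory of Gribkova and Zitikis (2017) cannot be lowered without additional structure. For a fixed number of independent, separately observed risks with tails of Weibull type $\gamma>1$, it moves to $\nu_*=1-(1+s_*(2^q-1))^{-1/q}$, which is $1/(d+1)$ for equally large risks of Gaussian type. In this model we have found the minimax rate for $\Delta$ above, at and below the threshold. The rate is attained by applying the original estimator to the recombined sample. For $\gamma\le1$ we have proved only a lower bound, and only for equally scaled risks.

\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang Balkema, A.A., Kl\"uppelberg, C. and Resnick, S.I. (1993). Densities with Gaussian tails. Proceedings of the London Mathematical Society, 66, 568--588.

\hang Ben Arous, G., Bogachev, L.V. and Molchanov, S.A. (2005). Limit theorems for sums of random exponentials. Probability Theory and Related Fields, 132, 579--612.

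\hang Doob, J.L. (1953). Stochastic Processes. Wiley, New York.

\hang Foss, S., Korshunov, D. and Zachary, S. (2013). An Introduction to Heavy-Tailed and Subexponential Distributions. (Second Edition.) Springer, New York.

\hang Frees, E.W. (1994). Estimating densities of functions of observations. Journal of the American Statistical Association, 89, 517--525.

\hang Furman, E. and Zitikis, R. (2017). Beyond the Pearson correlation: heavy-tailed risks, weighted Gini correlations, and a Gini-type weighted insurance pricing model. ASTIN Bulletin, 47, 919--942.

\hang Gribkova, N. and Zitikis, R. (2017). Statistical foundations for assessing the difference between the classical and weighted-Gini betas. arXiv:1706.05510.

\hang Gribkova, N. and Zitikis, R. (2019). Weighted allocations, their concomitant-based estimators, and asymptotics. Annals of the Institute of Statistical Mathematics, 71, 811--835. arXiv:1710.03305.

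\hang Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics, 19, 293--325.

\hang Jones, B.L. and Zitikis, R. (2007). Risk measures, distortion parameters, and their empirical estimation. Insurance: Mathematics and Economics, 41, 279--297.

\hang Kuntz, J., Crucinio, F.R. and Johansen, A.M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. Statistics and Computing, 32, article 12.

\hang Lauer, A. and Z\"ahle, H. (2015). Nonparametric estimation of risk measures of collective risks. Statistics and Risk Modeling, 32, 89--102.

\hang Necir, A. and Meraghni, D. (2009). Empirical estimation of the proportional hazard premium for heavy-tailed claim amounts. Insurance: Mathematics and Economics, 45, 49--58.

\hang Nelson, E. (1973). The free Markoff field. Journal of Functional Analysis, 12, 211--227.

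\hang Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. Journal of Nonparametric Statistics, 16, 925--935.

\hang Tsybakov, A.B. (2009). Introduction to Nonparametric Estimation. Springer, New York.

\hang van der Vaart, A.W. and Wellner, J.A. (1996). Weak Convergence and Empirical Processes. Springer, New York.

\hang von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics, 36, 299--303.

\hang Wang, S. (1995). Insurance pricing and increased limits ratemaking by proportional hazards transforms. Insurance: Mathematics and Economics, 17, 43--54.

\end{document}
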